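# A Reversibility Criterion for Convergent Proximal Propagation with Weakly Convex Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned solvers often pass an iterate through a learned prior, a designed prior and a data step, with no safeguard. For nonconvex priors, convergence is known only for particular wirings. We determine exactly which wirings admit a guarantee, among stage-independent, strongly connected, aperiodic architectures that join proximal maps and least-squares steps by convex averages. Skip connections, fixed delays and repeated modules are allowed.

The criterion is a detailed balance condition for a random walk on the architecture. If it holds, there is an $\varepsilon_0>0$, depending only on the architecture, such that every bounded run converges for all $\varepsilon_0$-weakly convex semi-algebraic priors. The limit is a critical point of an explicit energy. If it fails, the architecture can follow the Euler scheme of any polynomial vector field on a ball, up to second-order local error. This needs only one nonconvex prior, and all Hessians may be arbitrarily small. In particular, bounded runs can oscillate forever at every step size. We apply the criterion to the Relaxed PODM of Liu et al., plug-and-play cascades, decentralized iterations and federated averaging.

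## 1 Introduction

Many learning and imaging problems are posed as the minimization of a fidelity term plus a regularizer. Splitting methods solve them by calling one simple operator per term. Their convergence is well understood, but designed regularizers capture only part of the structure of real data.

Unrolling [2] and plug-and-play methods [3] therefore replace some operators by trained ones. A denoiser can even be trained to be an exact proximal map [4]. The prior it represents is usually nonconvex, so the denoiser can expand distances.

Liu et al. [1] proposed keeping a learned prior and a designed prior together. Their Propagation and Optimization based Deep Model (PODM) applies a network $\mathcal A$, a data step $\mathcal F$ and a proximal step $\mathcal G$, and then tests the result. For end-to-end training they remove the test, which gives the Relaxed PODM

$$x^l=\mathcal G(\mathcal F(\mathcal A(x^{l-1}))).\tag{1}$$

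They describe this propagation as interpretable, but claim no convergence for it. This leaves a design question. If every module is an exact optimization step, which ways of connecting the modules still give a convergent optimization method?

### 1.1 Our Contributions

We answer this question for the architectures defined in Section 3. Trace an output backwards through the computation, choosing among the inputs of each average with probabilities equal to their weights. The answer depends on whether this random walk is reversible.

- For every reversible architecture, we construct an energy and prove that bounded runs converge when the priors are semi-algebraic and sufficiently weakly convex. The permitted nonconvexity is independent of the dimension and the data (Theorem 1).
- For every other architecture, we construct smooth, nearly convex instances that simulate a prescribed polynomial vector field (Theorem 2). Reversibility is therefore necessary as well as sufficient (Theorem 3).
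- We show that (1) is irreversible and that it can reproduce Euler schemes exactly under a sparsity and box constraint. Two small changes of wiring restore convergence of bounded runs for semi-algebraic proximal modules (Section 5).

## 2 Existing Guarantees: Convex Priors or Particular Wirings

Earlier convergence results fall into two groups.

The first group uses nonexpansiveness. Combettes and Pesquet [5] analyze deep compositions of proximal maps in this way. This approach needs convex priors, and the limits need not minimize anything. Indeed, Baillon, Combettes and Cominetti [6] proved that the cycles of three or more projections have no universal variational characterization.

The second group allows nonconvexity and finds a Lyapunov function for one scheme at a time, often combined with the Kurdyka–Łojasiewicz (KL) argument [7, 8]. Examples are plug-and-play with one denoiser [4, 9], Davis–Yin splitting with several priors [10], and decentralized gradient descent with symmetric mixing [11]. The use of symmetric weights to obtain an energy goes back to Hopfield [12], and delays can make even symmetric networks oscillate [13]. On the negative side, Charles and Rush [14] showed that federated averaging need not follow a gradient field.

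The closest works are [6], [11] and [14]. To our knowledge, no necessary and sufficient condition for convergence was known for the class considered here.

Our proofs borrow Kolmogorov's cycle criterion [15], probabilistic bisimulation [16], and the delay-weighted sums used in asynchronous optimization [17]. Realizing vector fields along the neutral directions of a linear system is an idea we take from Poláčik [18].

## 3 Building-Blocks and Their Wiring

**Prior Module:** Let $0\le\varepsilon<1$. A proper lower semi-continuous function $g$ on $\mathbb R^n$ is *$\varepsilon$-weakly convex* if $g+\frac\varepsilon2\|\cdot\|^2$ is convex. Its module is

$$\operatorname{prox}_g(y)=\arg\min_x\ g(x)+\tfrac12\|x-y\|^2,$$

with the step size absorbed into $g$. If $x,x'$ are the outputs at $y,y'$, then $y-x\in\partial g(x)$ and

$$\langle y-y',x-x'\rangle\ge(1-\varepsilon)\|x-x'\|^2.\tag{2}$$

By conjugate duality, these modules are exactly the $(1-\varepsilon)^{-1}$-Lipschitz gradients $\nabla\phi$ of convex functions, with $g=\phi^*-\frac12\|\cdot\|^2$. They include short gradient steps on smooth functions.

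**Data Module:** This is an affine map $F(y)=My+b$ with $M$ symmetric and $0\preceq M\preceq \mathrm{Id}$. Proximal steps and short gradient steps on least-squares terms have this form. Such a module satisfies (2) with $\varepsilon=0$.

**Architecture:** There are nodes $1,\dots,m$, each carrying a prior label or a data label. Labels may repeat. The weights $W_{ij}(\tau)\ge0$, $0\le\tau\le D$, satisfy $\sum_{j,\tau}W_{ij}(\tau)=1$ and $W_{ij}(0)=0$ for $j\ge i$.

An *instance* chooses a dimension and one module of the appropriate type for each label. It is an *$\varepsilon$-instance* if all its priors are $\varepsilon$-weakly convex. Write $P_i$ for the module at node $i$. At stage $l\ge1$, a *run* computes

$$y_i^l=\sum_{j,\tau}W_{ij}(\tau)\,x_j^{l-\tau},\qquad x_i^l=P_i(y_i^l),\qquad i=1,\dots,m.\tag{3}$$

Its *state* is $z^l=(x^l,\dots,x^{l-D+1})$, and $z^0$ is arbitrary. An *equilibrium* is a constant run.

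Draw an edge $i\to j$ of delay $\tau$ whenever $W_{ij}(\tau)>0$. Throughout the paper we assume:

- the set $\mathcal N$ of prior nodes is nonempty;
- the graph is strongly connected;
- the graph is *aperiodic*, meaning that the total delays of its closed walks have greatest common divisor $1$.

Without aperiodicity, (3) splits into independent interleaved iterations.

**Reversibility:** The matrix $W=\sum_\tau W(\tau)$ is stochastic. Let $\pi$ be its stationary measure, normalized by $\sum_{i\in\mathcal N}\pi_i=1$, and put $\pi_I=\sum_{i\in I}\pi_i$.

Run the Markov chain $i=i_0,i_1,\dots$ with transition matrix $W$ until the first time $t\ge1$ at which $i_t\in\mathcal N$. The data labels of $i_1,\dots,i_{t-1}$ form a word, possibly empty. Let $p_i(w,J)$ be the probability that this word is $w$ and $i_t\in J$. Write $\bar w$ for $w$ read backwards.

**Definition 1.** A partition of $\mathcal N$ is *stable* if the nodes in each block $I$ share their label and share the value $p_i(w,J)=:p_I(w,J)$ for every word $w$ and block $J$. The architecture is *reversible* if some stable partition satisfies

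$$\pi_I\,p_I(w,J)=\pi_J\,p_J(\bar w,I)\qquad\text{for all }I,J,w.\tag{4}$$

If no prior label repeats, the blocks are single nodes. If there are also no data nodes, (4) is ordinary detailed balance, $\pi_iW_{ij}=\pi_jW_{ji}$. The delays play no part in the definition.

The condition can be checked in finitely many steps. Each identity in Definition 1 has the form $\alpha^\top T_{a_1}\cdots T_{a_k}\beta=0$ for $w=a_1\cdots a_k$, with matrices of size at most $2m$. The span of the vectors $T_{a_1}\cdots T_{a_k}\beta$ stops growing before length $2m$, so shorter words suffice.

## 4 Convergence and Simulation in Proximal Propagations

### 4.1 Reversible Architectures: Descent on an Explicit Energy

**The Energy:** Fix a stable partition satisfying (4). For $\mathbf x=(x_i)_{i\in\mathcal N}$, use the inner product $\langle \mathbf x,\mathbf x'\rangle_\pi=\sum_{i\in\mathcal N}\pi_i\langle x_i,x_i'\rangle$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on blocks.

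For $w=a_1\cdots a_k$, put $F_w=F_{a_1}\circ\cdots\circ F_{a_k}$ and $M_w=M_{a_1}\cdots M_{a_k}$. With $\mathbb E_i$ denoting expectation over the walk from $i$, define

$$(S\mathbf x)_i=\mathbb E_i[M_wx_{i_t}],\qquad \mathbf b_i=\mathbb E_i[F_w(0)],$$

$$E(\mathbf x)=\sum_{i\in\mathcal N}\pi_ig_i(x_i)+\tfrac12\langle \mathbf x,\mathbf x-S\Pi\mathbf x\rangle_\pi-\langle \mathbf b,\mathbf x\rangle_\pi .\tag{5}$$

**Convergence Analysis:** Because of the delays, we correct $E$ by terms involving recent increments. Write $\Delta_i^l=x_i^l-x_i^{l-1}$ and $|\Delta^l|^2=\sum_{i=1}^m\pi_i\|\Delta_i^l\|^2$.

**Proposition 1.** *For every reversible architecture there are $\varepsilon_0\in(0,1)$, constants $c,C>0$ and an integer $k_1$ with the following property. Take any run of any $\varepsilon_0$-instance, and put $\varrho_l^2=\sum_{s=0}^{k_1}|\Delta^{l-s}|^2$. Then there are numbers $\mathcal L_l$ and subgradients $\mathbf v^l\in\partial E(\mathbf x^l)$ such that, for all large $l$,*

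$$\mathcal L_l\le \mathcal L_{l-1}-c\varrho_l^2,\qquad 0\le \mathcal L_l-E(\mathbf x^l)\le C\varrho_l^2,\qquad \|\mathbf v^l\|_\pi+\|\mathbf x^l-\Pi\mathbf x^l\|_\pi\le C\varrho_l .$$

**Theorem 1.** *(Convergence) Consider a reversible architecture and an $\varepsilon_0$-instance with semi-algebraic priors. Every bounded run has finite length and converges to an equilibrium. The prior coordinates of the limit are constant on blocks and form a critical point of $E$. If $E$ is coercive, every run is bounded.*

The constant $\varepsilon_0$ must depend on the architecture. For $D\ge3$, the recursion $x^l=\operatorname{prox}_g(\frac12x^{l-D}+\frac12x^{l-D+1})$ is reversible. It has the solution $x^l=\cos\frac{4\pi l}{2D-1}$ when $g(x)=-\frac\varepsilon2x^2$ and $\varepsilon=1-\cos\frac{2\pi}{2D-1}$.

### 4.2 Irreversible Architectures: Simulation of Polynomial Flows

Call an instance *$\varepsilon$-smooth* if each module can be written both as $\operatorname{prox}_g$ and as $\mathrm{id}-\nabla\psi$, where $g$ and $\psi$ are $C^2$, semi-algebraic and coercive, with Hessians of norm at most $\varepsilon$. For data labels they must be strongly convex quadratics.

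**Theorem 2.** *(Simulation) Fix an irreversible architecture, a prior label $a_0$, a number $\varepsilon\in(0,1)$, a polynomial vector field $V$ on $\mathbb R^d$ and a closed ball $\mathbb B\subset\mathbb R^d$. There are a dimension $n$, an affine map $Z$ from $\mathbb R^d$ to states, a linear map $\Lambda$ with $\Lambda Z(\xi)=\xi$, and constants $C,h_0>0$ such that the following holds.*

*For each $0<h\le h_0$ there is an $\varepsilon$-smooth instance on $\mathbb R^n$ in which all labels except $a_0$ are convex. If a run starts within distance $h$ of $Z(\mathbb R^d)$, then $\xi^l=\Lambda z^l$ satisfies*

$$\|z^l-Z(\xi^l)\|\le Ch,\qquad \|\xi^{l+1}-\xi^l-hV(\xi^l)\|\le Ch^2\tag{6}$$

*as long as $\xi^0,\dots,\xi^l\in\mathbb B$. This remains true if every module output is corrupted by an error of norm at most $h^2$.*

Together the two theorems give the classification.

**Theorem 3.** *(Reversibility Criterion) For an architecture as in Section 3, the following are equivalent.*

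1. *It is reversible.*
2. *For some $\varepsilon\in(0,1)$, every bounded run of every $\varepsilon$-instance with semi-algebraic priors converges.*
3. *For some $\varepsilon\in(0,1)$, every bounded run of every $\varepsilon$-smooth instance has $\inf_l\|z^l-z^{l-1}\|=0$.*

*If it is irreversible, then for every $\varepsilon\in(0,1)$ some $\varepsilon$-smooth instance has a nonempty open set of initial states whose runs are bounded and have $\inf_l\|z^l-z^{l-1}\|>0$.*

**Step Sizes:** Suppose the modules are proximal or gradient steps of size $\gamma$ on semi-algebraic functions with $1$-Lipschitz gradients (convex quadratics for data labels). In a reversible architecture, all bounded runs converge when $\gamma\le\varepsilon_0$. In an irreversible one, every $\gamma>0$ has a counterexample: take $\varepsilon\le\gamma$ and divide the functions by $\gamma$.

**Bayesian Denoisers:** The failure also occurs with exact posterior-mean denoisers. Take the density proportional to $e^{-g/\sigma^2}$ and Gaussian noise of level $\sigma$. The posterior mode is $\operatorname{prox}_g(y)$, and integration by parts gives $(1-\varepsilon)\,\mathbb E\|X-\operatorname{prox}_g(y)\|^2\le n\sigma^2$ under the posterior. For small $\sigma$, the posterior mean is therefore within the error $h^2$ allowed in Theorem 2.

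## 5 Applications

### 5.1 Relaxed PODM and Its Repair

Consider Algorithm 2 of [1] with stage-independent parameters, the metric $\mathbf H=\frac\mu2\mathrm{Id}$, and a network $\mathcal A$ that is a prior module. It computes

$$\tilde x=\operatorname{prox}_{f/\mu}(\mathcal Ax),\qquad x^+\in\operatorname{prox}_{\gamma g}\big(\tilde x-\gamma\nabla f(\tilde x)-\gamma\mu(\tilde x-x)\big).$$

Suppose $\eta=\gamma\mu<1$. Since $\nabla f(\tilde x)=\mu(\mathcal Ax-\tilde x)$, this is

$$x^+\in\operatorname{prox}_{\gamma g}\big((1-\eta)F(\mathcal Ax)+\eta x\big),\qquad F=\frac{\operatorname{prox}_{f/\mu}-\eta\,\mathrm{id}}{1-\eta}.\tag{7}$$

If $f$ is a least-squares term whose gradient has Lipschitz constant $L_f\le1/\gamma-\mu$, then $F$ is a data module. Conversely, every data module with $M\prec\mathrm{Id}$ arises in this way.

The walk from $\mathcal A$ reaches the designed prior without reading any data label. The walk from the designed prior reaches $\mathcal A$ only after reading $F$. So (7) is irreversible. With a constraint of the type used in [1], the simulation is even exact.

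**Proposition 2.** *Let $g$ be the indicator of $[0,1]^{2d}$ or of $\{x\in[0,1]^{2d}:\|x\|_0\le d\}$. Fix $\eta\in[0,1)$ and $\varepsilon\in(0,1)$. There is a data module $F$ with the following property. For every polynomial field $V$ on $\mathbb R^d$ and all small $h>0$, there is a module $\mathcal A$, whose prior is $C^2$ and semi-algebraic with Hessian norm at most $\varepsilon$, for which the update in (7) maps*

$$(\xi,0)\longmapsto(\xi+hV(\xi),0)$$

*whenever $\xi$ and $\xi+hV(\xi)$ lie in $[0,1]^d$.*

The case $\eta=0$ shows that clipping the output of the data step is enough to destroy a plug-and-play convergence guarantee.

Reversibility suggests two repairs. Replace $F\circ\mathcal A$ in (7) by

$$T=F\circ\mathcal A\circ F\qquad\text{or}\qquad T=\tfrac12(F+\mathcal A).$$

Both change the equilibria, and the second costs no extra module call. In both cases $T$ is the gradient of a convex function. The standard difference-of-convex argument [7, 19] then applies, with no smallness assumption.

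**Proposition 3.** *Let $T=\nabla\phi$ be Lipschitz, with $\phi$ convex and semi-algebraic. Let $g$ be proper, lower semi-continuous and semi-algebraic. Suppose that $0<\eta<1$, or that $\eta=0$ and $g$ is $\varepsilon$-weakly convex with $\varepsilon<1$. Then every bounded sequence*

$$x^{l+1}\in\operatorname{prox}_g\big((1-\eta)Tx^l+\eta x^l\big)$$

*converges to a critical point of $\Theta=g+(1-\eta)(\frac12\|\cdot\|^2-\phi)$.*

### 5.2 Cascades and Distributed Iterations

**Cascades:** A cascade repeats a fixed word of modules. We may assume this word is not a power of a shorter one. Two nodes in one stable block read the same infinite label sequence, so all blocks are single nodes. Hence (4) holds exactly when the word is, up to rotation,

$$A\,w\ \text{ with }w=\bar w,\qquad\text{or}\qquad A\,w\,B\,\bar w,$$

where $A,B$ are prior labels and $w$ is a word of data labels.

In these cases $F_w$, respectively $F_{\bar w}\circ B\circ F_w$, is the gradient of a convex function. Proposition 3 then gives convergence of bounded runs for semi-algebraic priors and every $\varepsilon<1$. Every other cascade containing a prior fails for every $\varepsilon>0$.

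**Decentralized Iterations:** Consider $x_i^l=\operatorname{prox}_{\gamma f_i}(\sum_jW_{ij}x_j^{l-\tau_{ij}})$, with $W$ stochastic and irreducible, $W_{ii}>0$, and fixed delays $\tau_{ij}\ge\tau_{ii}=1$. A step-size guarantee as in Section 4.2 exists exactly when $W$ satisfies detailed balance. For doubly stochastic $W$, symmetry is therefore necessary.

**Federated Averaging:** Consider at least two clients with equal weights, full participation and exact gradients. With one local step the architecture is reversible. With two or more, a first local step reads the last step of another client, while a last step reads only its own client. This violates (4) for every stable partition, so no constant step size guarantees convergence of bounded runs.

## 6 Conclusions

Within the class (3), an architecture tolerates a positive amount of nonconvexity exactly when it is reversible. Reversible architectures have an explicit energy, and all others can simulate arbitrary polynomial flows.

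The classification does not cover negative weights, such as extrapolation and reflection, or modules that change with the stage. We also do not determine the best $\varepsilon_0$ for a general architecture.

---

# Supplemental Materials

Section A collects standard tools. Sections B and C prove the results of Section 4, and Section D proves those of Section 5.

## A Standard Tools

We write $\partial$ for the limiting subdifferential, and we use three facts about finite chains.

- The hitting time $t$ has geometric tails.
- The restriction of $\pi$ to $\mathcal N$ is stationary for the chain $i\mapsto i_t$.
- For any nodes $i,j$ and all large $k$, some walk from $i$ to $j$ has total delay $k$. This holds because the delays of closed walks at $j$ form an additive semigroup with greatest common divisor $1$.

We also use the uniform KL inequality [8, Theorem 3 and Lemma 6]. Let $\Psi$ be proper, lower semi-continuous and semi-algebraic, with constant value $\Psi^*$ on a compact set of critical points. Then there is a continuous concave $\varphi$ on some $[0,\eta_0)$, with $\varphi(0)=0$ and continuous positive derivative on $(0,\eta_0)$, such that

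$$\varphi'(\Psi(u)-\Psi^*)\operatorname{dist}(0,\partial\Psi(u))\ge1$$

for all $u$ near that set with $0<\Psi(u)-\Psi^*<\eta_0$. The next lemma is the usual consequence [7, 8].

**Lemma 1.** *Let $\Psi$ be proper, lower semi-continuous and semi-algebraic. Let $(u^l)$ be a bounded sequence in its domain, and let $\varrho_l\ge0$ satisfy*

$$\Psi(u^l)\le\Psi(u^{l-1})-c\varrho_l^2,\qquad\operatorname{dist}(0,\partial\Psi(u^l))\le C\varrho_l .$$

*Suppose $\Psi(u^{l_j})\to\Psi(\bar u)$ whenever $u^{l_j}\to\bar u$. Then all cluster points are critical, and $\sum_l\varrho_l<\infty$.*

*Proof.* The values decrease to a finite limit $\Psi^*$, so $\varrho_l\to0$. The cluster points thus form a compact set of critical points with value $\Psi^*$. If this value is reached, $\varrho_l$ vanishes afterwards.

Otherwise put $\varphi_l=\varphi(\Psi(u^l)-\Psi^*)$. For large $l$, concavity and the KL inequality give $c\varrho_{l+1}^2\le C\varrho_l(\varphi_l-\varphi_{l+1})$. Hence $2\varrho_{l+1}\le\varrho_l+\frac Cc(\varphi_l-\varphi_{l+1})$. Summing proves the claim. ∎

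## B Proofs for Reversible Architectures

### Proof of Proposition 1

Consider an $\varepsilon$-instance and a large $l$. All constants, including those in $O(\cdot)$, depend only on the architecture and the chosen partition.

**Step 1: Dissipation of increments.** Define

$$q_l=\sum_{i,j,\tau}\pi_iW_{ij}(\tau)\|\Delta_i^l-\Delta_j^{l-\tau}\|^2,\qquad B_l=\sum_{i,j,\tau}\pi_iW_{ij}(\tau)\sum_{s=0}^{\tau-1}\|\Delta_j^{l-s}\|^2 .$$

Applying (2) to consecutive calls of node $i$ gives

$$\sum_{j,\tau}W_{ij}(\tau)\langle\Delta_j^{l-\tau},\Delta_i^l\rangle\ge(1-\varepsilon)\|\Delta_i^l\|^2.$$

Put $G_l=\sum_{i,j,\tau}\pi_iW_{ij}(\tau)\|\Delta_j^{l-\tau}\|^2$. Expanding the squares gives $q_l\le G_l-(1-2\varepsilon)|\Delta^l|^2$. Stationarity of $\pi$ gives $B_l-B_{l-1}=|\Delta^l|^2-G_l$. Therefore

$$B_l-B_{l-1}\le-q_l+2\varepsilon|\Delta^l|^2.\tag{8}$$

**Step 2: Comparison of recent increments.** Choose $k_0\ge D$ so that, for every $i$ and $0\le s\le D$, some walk from $i$ to node $1$ has delay $k_0-s$. Put

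$$k_1=k_0+D,\qquad\delta=\Delta_1^{l-k_0},\qquad Q^2=\sum_{s=0}^{k_0}q_{l-s}.$$

The difference of increments across each edge of such a walk appears in $Q^2$ with a fixed positive weight. Hence

$$\Delta_i^{l-s}=\delta+O(Q)\qquad(0\le s\le D).\tag{9}$$

At a data node with matrix $M$, the input and output increments are therefore both $\delta+O(Q)$. Thus $M\delta=\delta+O(Q)$. Since each $\|M\|\le1$, telescoping gives

$$\|M_w^\top\delta-\delta\|\le C|w|Q\qquad\text{for every word }w.\tag{10}$$

**Step 3: A subgradient of the energy.** Write $y^l=Wx^l+r$, where

$$r_i=-\sum_{j,\tau}W_{ij}(\tau)\sum_{s=0}^{\tau-1}\Delta_j^{l-s}=-\tau_i\delta+O(Q),\qquad\tau_i=\sum_{j,\tau}\tau W_{ij}(\tau).\tag{11}$$

Repeatedly substitute $x_k^l=M_ky_k^l+b_k$ at the data nodes. The remainder tends to zero because $t$ has geometric tails. For every node $i$ we obtain

$$y_i^l=\mathbb E_i[F_w(x^l_{i_t})]+e_i,\qquad e_i=\mathbb E_i\sum_{s=0}^{t-1}M_{i_1}\cdots M_{i_s}r_{i_s}.\tag{12}$$

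On $\mathcal N$ this reads $\mathbf y^l=S\mathbf x^l+\mathbf b+\mathbf e$.

Jensen's inequality and stationarity give $\|S\|_\pi\le1$. Stability gives $S\Pi=\Pi S\Pi$ and $\Pi\mathbf b=\mathbf b$. For block-constant vectors,

$$\langle\mathbf x',S\mathbf x\rangle_\pi=\sum_{I,J,w}\pi_Ip_I(w,J)\langle x_I',M_wx_J\rangle .$$

This form is symmetric, by (4) and $M_w^\top=M_{\bar w}$. So $S\Pi$ is a self-adjoint contraction, and $E$ is $\varepsilon$-weakly convex for $\|\cdot\|_\pi$.

Put $\mathbf u=\mathbf x^l-\Pi\mathbf x^l$. Since $y_i^l-x_i^l\in\partial g_i(x_i^l)$,

$$\mathbf v^l:=\mathbf y^l-S\Pi\mathbf x^l-\mathbf b=S\mathbf u+\mathbf e\ \in\ \partial E(\mathbf x^l).\tag{13}$$

**Step 4: Nodes in one block stay close.** Extend $\mathbf u$ to data nodes by $u_k=M_k\mathbb E_k[M_wu_{i_t}]$. Then $(Wu)_i=(S\mathbf u)_i$ on $\mathcal N$. At data nodes we have $u_k=M_k(Wu)_k$, and hence $\langle u_k,u_k-(Wu)_k\rangle\le0$. By stationarity,

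$$\tfrac12\sum_{i,j}\pi_iW_{ij}\|u_i-u_j\|^2=\sum_{i=1}^m\pi_i\langle u_i,u_i-(Wu)_i\rangle\le\langle\mathbf u,\mathbf u-S\mathbf u\rangle_\pi .$$

By connectivity, the left side is at least $\lambda\max_{i,j}\|u_i-u_j\|^2$ for a fixed $\lambda>0$. This is at least $\lambda\|\mathbf u\|_\pi^2$, because $\sum_{i\in\mathcal N}\pi_iu_i=0$.

Nodes in one block use the same module, so (2) gives

$$\langle\mathbf y^l,\mathbf u\rangle_\pi=\sum_I\sum_{i,j\in I}\frac{\pi_i\pi_j}{2\pi_I}\langle y_i^l-y_j^l,x_i^l-x_j^l\rangle\ge(1-\varepsilon)\|\mathbf u\|_\pi^2 .$$

The vector $S\Pi\mathbf x^l+\mathbf b$ is block-constant, so the left side also equals $\langle S\mathbf u+\mathbf e,\mathbf u\rangle_\pi$. It follows that $(\lambda-\varepsilon)\|\mathbf u\|_\pi\le\|\mathbf e\|_\pi$. For $\varepsilon\le\lambda/2$ we conclude that

$$\|\mathbf u\|_\pi+\|\mathbf v^l\|_\pi\le C\max_i\|r_i\|\le C'\min\{\varrho_l,\ \|\delta\|+Q\}.\tag{14}$$

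**Step 5: The common increment is a descent direction.** Let $\boldsymbol\delta$ have all entries equal to $\delta$. By (10) and stationarity,

$$\langle S\mathbf u,\boldsymbol\delta\rangle_\pi=\Big\langle\sum_{j\in\mathcal N}\pi_ju_j,\delta\Big\rangle+O(Q\|\mathbf u\|_\pi)=O(Q\|\delta\|+Q^2).$$

By (10)–(12) and $\mathbb E_it^2<\infty$,

$$\langle\mathbf e,\boldsymbol\delta\rangle_\pi=-\bar\tau\|\delta\|^2+O(Q\|\delta\|+Q^2),\qquad\bar\tau=\sum_{i\in\mathcal N}\pi_i\,\mathbb E_i\sum_{s<t}\tau_{i_s}.$$

Here $\bar\tau>0$, because every node is visited with positive probability and some edge has positive delay.

By (9) and (14), replacing $\boldsymbol\delta$ by $\mathbf x^l-\mathbf x^{l-1}$ changes $\langle\mathbf v^l,\boldsymbol\delta\rangle_\pi$ by $O(Q\|\delta\|+Q^2)$. Also $|\Delta^l|^2\le C(\|\delta\|^2+Q^2)$. Young's inequality now gives constants $c_1,C_1>0$ with

$$\langle\mathbf v^l,\mathbf x^l-\mathbf x^{l-1}\rangle_\pi\le-c_1|\Delta^l|^2+C_1Q^2 .$$

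By weak convexity,

$$E(\mathbf x^l)-E(\mathbf x^{l-1})\le-(c_1-\tfrac\varepsilon2)|\Delta^l|^2+C_1Q^2.\tag{15}$$

**Step 6: The Lyapunov sequence.** Put $\kappa=c_1/(k_1+1)$ and

$$\mathcal L_l=E(\mathbf x^l)+C_1\sum_{s=0}^{k_0}B_{l-s}+\kappa\sum_{s=0}^{k_1}(k_1-s)|\Delta^{l-s}|^2 .$$

From stage $l-1$ to stage $l$, the last term changes by $c_1|\Delta^l|^2-\kappa\varrho_l^2$. Combining this with (8) and (15) gives

$$\mathcal L_l-\mathcal L_{l-1}\le-\big(\kappa-\tfrac\varepsilon2-2C_1\varepsilon\big)\varrho_l^2 .$$

Take $\varepsilon_0=\min\{\frac12,\frac\lambda2,\frac{\kappa}{1+4C_1}\}$ and $c=\kappa/2$. This proves the first inequality. The second follows from the definition of $\mathcal L_l$, and the third is (14). ∎

### Proof of Theorem 1

Suppose $(\mathbf x^l)$ is bounded. Then $\mathcal L_l$ is bounded below, so $\varrho_l\to0$ and $\mathbf v^l\to0$. If $\mathbf x^{l_j}\to\bar{\mathbf x}$, the subgradient inequality for the weakly convex function $E$ gives $\limsup_j E(\mathbf x^{l_j})\le E(\bar{\mathbf x})$. By lower semi-continuity, $E(\mathbf x^{l_j})\to E(\bar{\mathbf x})$.

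Apply Lemma 1 to $\Psi(\mathbf x,s)=E(\mathbf x)+s^2$ at the points $\big(\mathbf x^l,\sqrt{\mathcal L_l-E(\mathbf x^l)}\big)$. Proposition 1 supplies the two inequalities. Thus $\sum_l\varrho_l<\infty$, and the limit of $\mathbf x^l$ is critical for $E$. It is block-constant by (14). The limit of the run is an equilibrium because the modules are continuous.

If $E$ is coercive, the bound $E(\mathbf x^l)\le\mathcal L_l$ and the eventual monotonicity of $\mathcal L_l$ show that $(\mathbf x^l)$ is bounded. The argument above then applies to every run. ∎

## C Proofs for Irreversible Architectures

It suffices to construct, for arbitrarily small $\varepsilon<\frac12$, modules $\mathrm{id}-\nabla\psi$ with $\psi$ of class $C^2$, semi-algebraic and coercive, and with $\|\nabla^2\psi\|\le\varepsilon$. Indeed, such a module is $\operatorname{prox}_g$ for

$$g(x)=\sup_y\ \psi(y)-\tfrac12\|x-y\|^2\ \ge\ \psi(x).$$

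This $g$ is $C^2$ and semi-algebraic, with Hessian $(\mathrm{Id}-\nabla^2\psi)^{-1}-\mathrm{Id}$ of norm at most $2\varepsilon$. It is convex, or a strongly convex quadratic, whenever $\psi$ is.

Fix a radial $C^2$ semi-algebraic cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $\|u\|\le1$ and to $0$ for $\|u\|\ge2$. By scaling, there is $C_\chi\ge1$ such that, for all symmetric $B$ and all $\rho>0$,

$$\big\|\nabla^2\big[\tfrac12\chi(u/\rho)\langle u,Bu\rangle\big]\big\|\le C_\chi\|B\|.\tag{16}$$

### C.1 Detecting Words by Matrices

**Lemma 2.** *Let $(c_w)$ be absolutely summable coefficients indexed by words over a finite alphabet. Suppose $c_{w_0}\ne0$ for a word $w_0$ of length $k$. Then the $(0,k)$ entry of $\sum_wc_wX_w$ is nonzero on a dense set of tuples of symmetric $(k+1)\times(k+1)$ matrices of norm less than $1$.*

*Proof.* The entry is real-analytic on this convex open set, so it suffices to show that it is not identically zero. Write $w_0=a_1\cdots a_k$ and set

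$$Y_a=\sum_{s:\,a_s=a}(e_{s-1}e_s^\top+e_se_{s-1}^\top).$$

Among words of length at most $k$, only $Y_{w_0}$ has a nonzero $(0,k)$ entry, and that entry is $1$. At $X=\sigma Y$, the entry is therefore $c_{w_0}\sigma^k+O(\sigma^{k+1})$. ∎

Given a stable partition and a block $I_0$, take as letters the data labels and the blocks other than $I_0$. Let $p^\circ(w)$ be the probability that the walk from a node of $I_0$ reads $w$ before returning to $I_0$. By stability, this does not depend on the starting node. Also $\sum_wp^\circ(w)=1$.

**Lemma 3.** *If the partition violates (4), then $p^\circ(w)\ne p^\circ(\bar w)$ for some $w$.*

*Proof.* We follow Kolmogorov's argument. A *route* $J_0w_1J_1\cdots w_kJ_k$ has weight $\prod_sp_{J_{s-1}}(w_s,J_s)$. Its *mirror* reverses the sequence and each word.

Suppose $p^\circ(w)=p^\circ(\bar w)$ for all $w$. Splitting at the visits to $I_0$ shows that every route from $I_0$ to $I_0$ has the same weight as its mirror.

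For each block $J$, choose a route $\Gamma_J$ of positive weight from $I_0$ to $J$. It extends to a closed route of positive weight, so its mirror also has positive weight. Let $m_J$ be the weight of $\Gamma_J$ divided by the weight of its mirror.

Apply the equality of weights to the closed route formed by $\Gamma_I$, then $w$, then the mirror of $\Gamma_J$. This gives $m_Ip_I(w,J)=m_Jp_J(\bar w,I)$. Summing over $I$ and $w$ shows that $(m_I)$ is stationary for the irreducible chain on blocks. So it is proportional to $(\pi_I)$, and (4) holds. ∎

### C.2 Separating Calls of the Same Prior

Different blocks may carry the same label. We make them act differently by adding coordinates that tell the module which block is calling it.

Call an instance *contracting* if its modules are $\mathrm{id}-\nabla\psi_a$, where each $\psi_a$ is $C^2$ and semi-algebraic, is quadratic for data labels, and satisfies $\alpha\,\mathrm{Id}\preceq\nabla^2\psi_a\preceq(\varepsilon-\alpha)\mathrm{Id}$ for some $\alpha>0$. An example is $\psi_a=\frac\varepsilon4\|\cdot\|^2$.

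The modules of such an instance are $(1-\alpha)$-Lipschitz. By contraction in the maximum norm over nodes, it has a unique equilibrium $x^\circ$, with inputs $y^\circ$. Its *address partition* groups the prior nodes that have the same label and the same input $y_I^\circ$.

**Gluing:** Take a contracting instance, a number $\theta>0$, and symmetric matrices $M_a$ for the data labels. For each address block $I$, take a compactly supported $C^2$ semi-algebraic function $\zeta_I(u)$. Choose $r>0$ so that the inputs of distinct blocks with the same label are more than $4r$ apart.

For $R>0$, define modules $\mathrm{id}-\nabla\Psi_a$ on pairs $(s,u)$ by

$$\Psi_a(s,u)=R^2\psi_a(s/R)+\tfrac12\langle u,u-M_au\rangle$$

for data labels, and by

$$\Psi_a(s,u)=R^2\psi_a(s/R)+\tfrac\theta2\|u\|^2+\sum_{I\text{ labelled }a}\chi\Big(\frac{s-Ry_I^\circ}{Rr}\Big)\zeta_I(u)$$

for prior labels. The cutoffs in the sum have disjoint supports. This gives two properties.

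- **(G1)** At each point, the Hessian for a prior label is $\operatorname{diag}\big(\nabla^2\psi_a(s/R),\ \theta\,\mathrm{Id}+\sigma\nabla^2\zeta_I(u)\big)+O(1/R)$, for some $\sigma\in[0,1]$ and some block $I$ labelled $a$. The error is uniform.
- **(G2)** If $\|s-Ry_I^\circ\|<Rr$, the module maps $(s,u)$ to $\big(s-R\nabla\psi_a(s/R),\ (1-\theta)u-\nabla\zeta_I(u)\big)$.

**Lemma 4.** *Some contracting instance has a stable address partition.*

*Proof.* Choose a contracting instance whose address partition has as many blocks as possible. Suppose that $p_i(w,J)\ne p_{i'}(w,J)$ for some $i,i'$ in one block.

Put $S_{jI}=\sum_wp_j(w,I)M_w$. By Lemma 2, there are matrices $(1-\varepsilon)\mathrm{Id}\prec M_a\prec\mathrm{Id}$ and an arbitrarily small vector $\nu$ with $S_{iJ}\nu\ne S_{i'J}\nu$. Choose a representative $j(I)$ of each block, and glue with

$$\theta=\tfrac\varepsilon2,\qquad c_I=\mathbf 1_{\{I=J\}}\nu-(1-\theta)S_{j(I),J}\,\nu,\qquad\zeta_I(u)=-\chi(u)\langle c_I,u\rangle .$$

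For small $\nu$ and large $R$, the glued instance is contracting by (G1).

The affine modules $u\mapsto M_au$ and $u\mapsto(1-\theta)u+c_I$ have an equilibrium $u^\circ$ of size $O(\|\nu\|)$. Its inputs lie in the open unit ball. By (G2), the equilibrium of the glued instance is therefore $(Rx^\circ,u^\circ)$.

The new address partition refines the old one, so by maximality the two are equal. Hence $u^\circ$ is constant on blocks, and

$$u_I^\circ=(1-\theta)\sum_{I'}S_{j(I),I'}\,u_{I'}^\circ+c_I .$$

The right side is a contraction in the maximum norm, and $u_I^\circ=\mathbf 1_{\{I=J\}}\nu$ is its fixed point. The $u$-inputs at $i$ and $i'$ are thus $S_{iJ}\nu$ and $S_{i'J}\nu$. These differ, which contradicts the equality of the partitions. ∎

### C.3 Proof of Theorem 2

Take the contracting instance of Lemma 4. Its address partition is stable, so it violates (4). Choose a block $I_0$ labelled $a_0$, and define the return matrix

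$$K=\sum_wp^\circ(w)X_w .$$

By Lemmas 2 and 3, there are a dimension $q$ and a unit vector $v\in\mathbb R^q$ such that $Kv\ne K^\top v$ for a dense set of tuples $X$ of norm less than $1$.

**Step 1: A linear system with an equilibrium direction.** Put $\beta=\varepsilon/(8C_\chi)$. For small $\theta\le\varepsilon/4$, choose such a tuple with every matrix within $\theta/(4C_\chi)$ of $(1-\theta)\mathrm{Id}$. The vector $v'=\frac12(K-K^\top)v$ is orthogonal to $v$. Define the symmetric matrix $X_{I_0}$ by

$$X_{I_0}^{-1}=\tfrac12(K+K^\top)+v'v^\top+vv'^\top+\beta(\mathrm{Id}-vv^\top).$$

Then $X_{I_0}^{-1}v=Kv$. As $\theta\to0$, we have $K\to\mathrm{Id}$ and

$$X_{I_0}\to vv^\top+(1+\beta)^{-1}(\mathrm{Id}-vv^\top).$$

In particular, $X_{I_0}$ is well defined and within $2\beta$ of $(1-\theta)\mathrm{Id}$ for small $\theta$.

Let each node multiply its input by the matrix $X$ of its data label or block. Add a vector $c$ to the output of every node of $I_0$. The state recursion is then linear:

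$$z^+=\mathsf Az+\mathsf Bc.$$

Given $x\in\mathbb R^q$, set the outputs on $I_0$ equal to $x$ and solve the equilibrium equations at the other nodes by summing over walks. Every node of $I_0$ then receives the input $Kx$. Thus

$$\text{the recursion has a fixed point when }c=x-X_{I_0}Kx.\tag{17}$$

Taking $x=v$ gives a nonzero state $z^*$ with $\mathsf Az^*=z^*$.

**Step 2: The other directions are stable.** In the limit $\theta=0$, the recursion splits into scalar recursions.

Along $v$, the state matrix is stochastic. Since walks of every large delay exist, one of its powers has a positive column. Hence $1$ is a simple eigenvalue, and all other eigenvalues lie in the open unit disc.

In a direction orthogonal to $v$, the outputs on $I_0$ are divided by $1+\beta$. At late stages every coordinate depends on such an output with positive weight. A power of the state matrix therefore has maximum norm less than $1$.

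By continuity, for small $\theta$ the matrix $\mathsf A$ has the simple eigenvalue $1$, and the rest of its spectrum lies in the open unit disc. Let $\Lambda$ be the left eigenvector with $\Lambda z^*=1$. Both $\Lambda$ and $z^*$ converge as $\theta\to0$.

**Step 3: Using the asymmetry.** Define $\omega\in\mathbb R^q$ by $\langle\omega,c\rangle=\Lambda\mathsf Bc$.

In the limit $\theta=0$ we have $\langle\omega,v\rangle\ne0$. Otherwise $\mathsf Bv$ would lie in the range of $\mathrm{Id}-\mathsf A$, and the scalar equation $x=Wx+\mathbf 1_{I_0}$ would have a solution. Multiplying that equation by $\pi$ shows this is impossible. So $\omega\ne0$ for small $\theta$, which we now fix.

By (17), $\omega^\top(\mathrm{Id}-X_{I_0}K)=0$. If $\omega$ were a multiple of $Kv=X_{I_0}^{-1}v$, this would give $Kv=K^\top v$. Hence $\omega$ and $Kv$ are linearly independent. Choose $c_0,c_1\in\mathbb R^q$ with

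$$\langle c_0,Kv\rangle=0,\qquad\langle c_0,\omega\rangle=1,\qquad\langle c_1,Kv\rangle=1.$$

Now let the linear modules act columnwise on $U\in\mathbb R^{q\times d}$, and let $\Lambda$ act columnwise on states. Define the polynomial

$$\vartheta(U)=\langle U^\top c_0,\,V(U^\top c_1)\rangle,$$

which is the classical cotangent lift of $V$. At $U=Kv\,\xi^\top$ we have $U^\top c_0=0$ and $U^\top c_1=\xi$. Therefore

$$\nabla\vartheta(Kv\,\xi^\top)=c_0V(\xi)^\top.\tag{18}$$

**Step 4: The instance.** Write states of the columnwise system as $z^*\xi^\top+z_\perp$, with $\Lambda z_\perp=0$. Choose a norm $|\cdot|_*$ on $\ker\Lambda$ in which $\mathsf A$ contracts by a factor $\varkappa<1$.

Choose $\rho$ larger than the norm of every node input during one stage of the linear system, whenever $\xi\in\mathbb B$, $|z_\perp|_*\le1$, and each output is perturbed by a matrix of norm at most $1$. Glue the contracting instance with $M_a=X_a$ and

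$$\zeta_I(U)=\chi(U/\rho)\Big(\tfrac12\langle U,(1-\theta)U-X_IU\rangle-h\,\mathbf 1_{\{I=I_0\}}\vartheta(U)\Big).$$

By (16), $\|\nabla^2\zeta_I\|\le\theta/4$ for $I\ne I_0$, and $\|\nabla^2\zeta_{I_0}\|\le\varepsilon/4+O(h)$. Fix $R$ large and take $h$ small. By (G1), every $\Psi_a$ has Hessian norm at most $\varepsilon$, and $\Psi_a$ is strongly convex for $a\ne a_0$. The function $\Psi_{a_0}$ is a strongly convex function plus a bounded one, so it is coercive.

Let $Z(\xi)$ have $s$-coordinates $Rx^\circ$, constant in time, and $U$-coordinates $z^*\xi^\top$. Extend $\Lambda$ so that it ignores the $s$-coordinates.

**Step 5: The dynamics.** Suppose all earlier $s$-outputs are within $h$ of their equilibrium values. If $h<Rr$, then (G2) applies. If also $h\le\alpha$, the next deviation is at most $(1-\alpha)h+h^2\le h$. By induction, (G2) applies at every call.

Suppose now that $\xi^l\in\mathbb B$ and $|z_\perp^l|_*\le1$. For small $h$, we have $h\|\nabla\vartheta\|+h^2\le1$ on the ball of radius $\rho$. Induction over the nodes shows that all $U$-inputs of the next stage stay in that ball. The outputs are then those of the linear system, plus $h\nabla\vartheta$ on $I_0$, plus the allowed errors. Hence

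$$|z_\perp^{l+1}|_*\le\varkappa|z_\perp^l|_*+O(h).$$

Since $z_\perp^0=O(h)$, it follows for small $h$ that $z_\perp^l=O(h)$, uniformly in $l$, as long as the readout stays in $\mathbb B$. This proves the first bound in (6).

Every $U$-input on $I_0$ is consequently $Kv(\xi^l)^\top+O(h)$. By (18), the added term there is $hc_0V(\xi^l)^\top+O(h^2)$, and at all other nodes it is $O(h^2)$. Apply $\Lambda$, using $\Lambda\mathsf A=\Lambda$ and $\Lambda\mathsf Bc_0=1$. This proves the second bound. ∎

### C.4 Proof of Theorem 3

Statement 1 implies statement 2 by Theorem 1, and statement 2 clearly implies statement 3.

Suppose the architecture is irreversible. Apply Theorem 2 on the disc of radius $2$ in $\mathbb R^2$ with

$$V(\xi)=(1-\|\xi\|^2)\xi+(-\xi_2,\xi_1).$$

By (6),

$$\|\xi^{l+1}\|^2-1=(\|\xi^l\|^2-1)(1-2h\|\xi^l\|^2)+O(h^2).$$

For small $h$, the condition $\big|\|\xi^l\|^2-1\big|\le\frac12$ is therefore preserved. It holds initially for all states within distance $h$ of $Z((1,0))$. The corresponding runs are bounded by (6).

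On this annulus $\|V\|\ge2^{-1/2}$, so $\|\xi^{l+1}-\xi^l\|\ge h/2$ for all $l$. Since $\Lambda$ is linear, the state increments are bounded away from zero. Thus statement 3 fails, and the last assertion of the theorem follows as well. ∎

## D Proofs for the Applications

### Proof of Proposition 2

Write $x=(\xi,u)\in\mathbb R^d\times\mathbb R^d$. For small $\theta\le\frac12$, let

$$F(\xi,u)=\Big((1-\theta)\xi+\tfrac\theta2u,\ \ \tfrac\theta2\xi+(1-\theta)u-\mathbf 1\Big).$$

Its matrix has eigenvalues $1-\theta/2$ and $1-3\theta/2$, so it is a data module. Fix $\rho>\sqrt d$, put $h'=\frac{2h}{\theta(1-\eta)}$, and let $\mathcal A=\nabla\phi$ with

$$\phi(\xi,u)=\frac{\|\xi\|^2}{2(1-\theta)}+\frac{\|u\|^2}2+h'\chi(x/\rho)\langle u,V(\xi)\rangle .$$

Then $\nabla^2\phi=\mathrm{Id}+O(\theta)+O(h')$. The prior $\phi^*-\frac12\|\cdot\|^2$ thus has the required properties, once $\theta$ is small in terms of $\varepsilon$ and then $h$ is small.

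For $\xi\in[0,1]^d$ we have $\mathcal A(\xi,0)=\big(\frac{\xi}{1-\theta},\,h'V(\xi)\big)$. The argument of the projection in (7) has first block $\xi+hV(\xi)$. Its second block is

$$(1-\eta)\Big(\frac{\theta\,\xi}{2(1-\theta)}+(1-\theta)h'V(\xi)-\mathbf 1\Big),$$

whose entries are negative for small $h$. The projection onto the box is therefore $(\xi+hV(\xi),0)$. This point has at most $d$ nonzero entries, so it is also the unique projection onto the sparse subset. ∎

### Proof of Proposition 3

The point $x^{l+1}$ minimizes

$$u\longmapsto g(u)+(1-\eta)\Big(\tfrac12\|u\|^2-\phi(x^l)-\langle Tx^l,u-x^l\rangle\Big)+\tfrac\eta2\|u-x^l\|^2 .$$

This function equals $\Theta(x^l)$ at $x^l$. By convexity of $\phi$, it dominates $\Theta+\frac\eta2\|\cdot-x^l\|^2$. Hence

$$\Theta(x^{l+1})\le\Theta(x^l)-c\|x^{l+1}-x^l\|^2$$

with $c=\eta/2$. When $\eta=0$, the minimized function is $(1-\varepsilon)$-strongly convex, and we may take $c=(1-\varepsilon)/2$.

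The optimality condition gives

$$(1-\eta)(Tx^l-Tx^{l+1})+\eta(x^l-x^{l+1})\in\partial\Theta(x^{l+1}),$$

and this vector has norm $O(\|x^{l+1}-x^l\|)$.

If $x^{l_j}\to\bar x$, comparing the proximal objective at $x^{l_j}$ and at $\bar x$ gives $\limsup_j g(x^{l_j})\le g(\bar x)$. By lower semi-continuity, $\Theta(x^{l_j})\to\Theta(\bar x)$. Lemma 1, with $\varrho_l=\|x^l-x^{l-1}\|$, completes the proof. ∎
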